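# Subexponential Mixing of Hard-Core Glauber Dynamics on Odd Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

Glauber dynamics for independent sets weighted by $\lambda^{|I|}$ needs time exponential in $n$ on the $n\times n$ grid and the even torus when $\lambda$ is large. The reason is that the chain must create a fault line in order to pass between the even and odd phases. We ask what happens on a region where a fault line is always present, namely the $n\times n$ cylinder with free ends and $n$ odd. We prove that for every fixed $\lambda>0$, the mixing time from the worst starting state is at most $\exp(n^{1/2+o(1)})$. For even $n$ and $\lambda>15$ it is $\exp(\Omega(n))$. The proof uses no expansion in $\lambda$ and no information about the critical point.

## 1 Introduction

In the hard-core model on a finite graph, an independent set $I$ has probability $\pi(I)$ proportional to $\lambda^{|I|}$. Glauber dynamics samples from $\pi$ by inserting or removing one vertex at a time. On regions of $\mathbb Z^2$ its speed is thought to follow the phase transition of the infinite lattice, predicted to occur near $\lambda=3.796$. Strong spatial mixing is known for $\lambda<2.538$ [16]. For large $\lambda$, Borgs et al. [7] proved slow mixing on the even torus.

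Randall [15] gave a topological explanation of slow mixing. An independent set on the grid has an even cross, an odd cross, or a *fault line*, which is a spanning path through unoccupied edges. The chain cannot exchange one cross for the other without forming a fault line, and a shift map shows that fault lines are exponentially rare for large $\lambda$. Blanca, Galvin, Randall and Tetali [6] refined this argument to give exponential mixing times for $\lambda>5.3646$ on the even torus and for $\lambda>7.1031$ on the grid.

This explanation suggests a converse question. *If the shape of the region forces a fault line into every independent set, does the exponential slowdown disappear?* The simplest test is to join the left and right sides of the $n\times n$ grid when $n$ is odd. The even and odd phases then exchange names on a trip around the cylinder, so a fault line always joins the two ends. This removes Randall's cut, but other bottlenecks might remain. The chain could start with many fault lines, or with one that spirals around the cylinder many times.

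We show that no exponential bottleneck remains. For every fixed $\lambda>0$ there is a constant $C$ such that the mixing time on the $n\times n$ cylinder satisfies
$$\tau\le \exp\left(\sqrt n\,e^{C\sqrt{\log n}}\right)\qquad\text{for all odd } n\ge3.$$
In contrast, for $\lambda>15$ we have $\tau\ge e^{cn}$ for all large even $n$. To our knowledge, the best previous upper bound for the odd cylinder at large $\lambda$ was the general canonical-path bound $e^{O(n)}$. We do not prove that the mixing time is polynomial.

The closest earlier results concern the low-temperature Ising model with plus boundary conditions. Martinelli [13] proved a bound of $\exp(n^{1/2+o(1)})$, which has since been reduced to quasi-polynomial [12] and to polynomial [9]. There the boundary eliminates one of the phases, and the system is monotone. The odd cylinder favors neither phase, and since it is not bipartite, the usual monotonicity of the hard-core model is lost. Nardi, Zocca and Borst [14] studied bipartite cylinders of fixed size as $\lambda\to\infty$. Gillman and Randall [10] showed that frustration in Ising models can have the opposite effect to the one found here, and cause slow mixing.

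Our proof cuts the cylinder open along a monochromatic bridge that runs beside the forced fault line, which restores monotonicity. We show that the region to the right of such a bridge can be resampled in time $\exp(O(\sqrt n\log n))$, whatever lies beyond it. Resampling has a reasonable chance of creating a new bridge further right. A geometric lemma limits the winding to $n^{1/2+o(1)}$ turns, and we unwind these by pushing the bridge around the cylinder. The crossing estimates adapt the symmetric-domain and pushing arguments developed for the random-cluster model [2, 8]. They rely on lattice symmetries that exchange the two sublattices, so they hold for every $\lambda$. The lower bound for even $n$ is an adaptation of the shift argument in [15].

## 2 Glauber dynamics on the odd cylinder

Let $\Lambda=(\mathbb Z/n)\times\{1,\dots,n\}$, and let $\pi$ be the Gibbs distribution on its independent sets. If $I$ and $I'$ differ in one vertex, put
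$$P(I,I')=\frac1{2n^2}\min\left(1,\lambda^{|I'|-|I|}\right).$$
With the remaining probability the chain stays at $I$. The mixing time $\tau$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every start. Positive constants $C,c$ depend only on $\lambda$ and may change from line to line. We assume throughout that $n$ is large.

We use the standard bounds in terms of the spectral gap and the conductance $\Phi=\min_{\pi(A)\le1/2}\sum_{I\in A,\,I'\notin A}\pi(I)P(I,I')/\pi(A)$.

**THEOREM 2.1** ([11, Chapters 7 and 12]). *An irreducible reversible chain with holding probabilities at least $1/2$ satisfies*
$$\frac1{4\Phi}\le\tau\le\left\lceil\frac{\log(4/\pi_{\min})}{\mathrm{Gap}(P)}\right\rceil.$$

For a hard-core distribution $\mu$, let $\mathcal E(f)=\sum_v\mathbb E_\mu\mathrm{Var}_v f$, where $\mathrm{Var}_v$ is the variance given all vertices except $v$. Let $\rho(\mu)$ be the least constant such that $\mathrm{Var}_\mu f\le\rho(\mu)\mathcal E(f)$ for all $f$.

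A pair $\{I,I'\}$ differing in one vertex has weight $\pi(I)\pi(I')/(\pi(I)+\pi(I'))$ in $\mathcal E$. It has weight $\min(\pi(I),\pi(I'))/(2n^2)$ in the Dirichlet form of $P$. Hence $\mathrm{Gap}(P)\ge1/(2n^2\rho(\pi))$, and
$$\tau\le Cn^4\rho(\pi).\tag{1}$$

Sections 2.1–2.3 take place in the strip $\mathbb S=\mathbb Z\times\{1,\dots,n\}$, with rows $0$ and $n+1$ regarded as vacant. We return to the cylinder in Section 2.4.

### 2.1 Bridges and fault lines

Color a vertex of $\mathbb Z^2$ with $+$ if it is even and occupied, or odd and vacant. Color it $-$ otherwise. A *boundary condition* for a finite set $B$ is any coloring $\xi$ of its outside neighbors. Let $\mu_B^\xi$ be the Gibbs distribution on independent subsets of $B$ that have no occupied outside neighbor. Order the colors by $-<+$. The following facts are standard.

- **(F1)** The measure $\mu_B^\xi$ satisfies the FKG inequality and increases stochastically with $\xi$ (see [4]). In particular, suppose $B\subseteq B'$, and $\xi$ is $+$ inside $B'$ and at least $\xi'$ outside $B'$. Then $\mu_B^\xi$ dominates $\mu_{B'}^{\xi'}$ on $B$.
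- **(F2)** A lattice symmetry that exchanges the sublattices exchanges the colors. Examples are odd translations, a quarter turn about the center of a face, and reflection in a vertical line through face centers.
- **(F3)** A vertex of $B$ with no occupied outside neighbor is $+$ with probability at least $c$.
- **(F4)** If $\xi^-\le\xi,\xi'$, the three measures have a coupling $\omega^-\le\omega,\omega'$ with the following property. Every vertex of disagreement is joined, by a $-$ lattice path of $\omega^-$, to a neighbor of a vertex where the boundary conditions disagree.

The last fact is the disagreement coupling of [3]. Reveal vertices one at a time using a common uniform variable, always choosing a neighbor of a disagreement if one is available. The copy $\omega^-$ is $-$ at each disagreement. When no such neighbor remains, the three conditional laws coincide.

We also draw one diagonal in each face, chosen by an independent fair coin. A *configuration* is an independent set together with these diagonals. From now on, paths may use diagonals, but "neighbor" still refers to $\mathbb Z^2$. A $+$ path without diagonals alternates between occupied even vertices and vacant odd ones, like the monochromatic bridges of [15].

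**DEFINITION 2.1.** *A $+$ bridge between two opposite sides of a closed rectangle is a simple arc in the rectangle that follows edges with two $+$ endpoints and meets those sides only at its ends. A $-$ bridge is defined likewise. The rectangle may be tilted, and the first and last edges may be used only in part. A rectangle is* long *if its length exceeds its width by at least $10$. Unless otherwise stated, its bridges join its short sides. A* vertical bridge of $\mathbb S$ *joins row $1$ to row $n$.*

Declare the odd diagonal of a face to be greater than the even one. If a $+$ path uses the even diagonal, both odd corners are vacant, so the path can pass through either of them instead. Therefore the existence of a $+$ connection or $+$ bridge in a lattice rectangle, with or without prescribed endpoints, is increasing in the diagonals as well as the colors. The FKG inequality applies to these events.

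An edge is *mixed* if its endpoints have different colors. Both endpoints of a mixed lattice edge are vacant. Each triangle has zero or two mixed edges, so joining their midpoints produces disjoint curves, which we call *fault lines*. A fault line has a $+$ walk on one side and a $-$ walk on the other.

We use two familiar properties of planar triangulations.

- *Duality.* A region with four boundary arcs has either a $+$ path joining one pair of opposite arcs or a $-$ path joining the other pair, but not both.
- *Extremal bridges.* If a rectangle has a horizontal $+$ bridge, it has a lowest one. The event that this is $\gamma$ does not depend on the vertices of the rectangle above $\gamma$, or on the faces whose interiors meet the rectangle only above $\gamma$. Given everything else, these vertices keep their Gibbs distribution and these faces keep their fair coins.

The second property also holds in other directions, for bridges with a given starting point, and for bridges lying between two given ones.

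### 2.2 Probabilities of bridges

In the next two lemmas, $R$ is a long rectangle. The configuration is sampled, with any boundary condition, on a finite subset of $\mathbb S$ containing all vertices of $R\cap\mathbb S$.

**LEMMA 2.1.** *Condition on two disjoint $+$ bridges of $R$, and on all vertices and diagonals not between them. The probability of a $-$ bridge between them is at most $1/2$. The same holds with the colors exchanged.*

*Proof.* Choose coordinates $(s,t)$ in which $R=[-L,L]\times[-W,W]$, with $L\ge W+5$. Let $B$ be the set of vertices of $R$ strictly between the bridges. Let $Z$ be the set of outside neighbors of $B$ within distance $1$ of a short side. All other outside neighbors lie on the bridges and are $+$.

Let $\mathcal A$ be the event that a $-$ path in $B$ has its ends within $\sqrt2$ of opposite short sides. Let $q$ be the probability of $\mathcal A$ when $Z$ is colored $-$, the other outside neighbors are $+$, and all diagonals are fair. A bridge between the two given ones uses only unconditioned diagonals. By (F1), it suffices to prove $q\le1/2$.

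Let $\theta$ be a quarter turn about a face center nearest the center of $R$. It differs from the quarter turn about the center of $R$ by a translation of length at most $1$. We have $|s|\ge W+4$ on $Z$, $|s|\le W+2$ on $\theta B\cup\theta Z$, and $|t|\ge W+3$ on $\theta Z$. We can therefore sample on $B\cup\theta B\subset\mathbb Z^2$ with $Z$ colored $-$, $\theta Z$ colored $+$, and any colors elsewhere.

By (F1) and (F2), both $\mathcal A$ and its image $\theta\mathcal A$ then have probability at least $q$. The first event gives a $-$ path in $|t|\le W$ that spans $|s|\le W+3$. The second gives a $+$ path in $|s|\le W+1$ that spans $|t|\le W+2$. These paths would intersect, so the events are disjoint and $2q\le1$. ∎

**LEMMA 2.2.**

1. *The probability that $R$ has $2k+1$ disjoint bridges colored $+,-,\dots,+$ in order is at most $2^{-k}$.*
2. *Let $R$ be a lattice rectangle, and let $u,v$ lie on the same short side. If $+$ bridges start at $u$ and $v$ with probabilities $q_u$ and $q_v$, then a $+$ path in $R$ joins $u$ to $v$ with probability at least $q_uq_v/2$.*

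*Proof.* 1. Reveal the outermost two $+$ bridges, then the outermost two $-$ bridges between them, and so on. The event requires finding a bridge of the opposite color $k$ times. Each time, the conditional probability is at most $1/2$.

2. By FKG, both bridges exist with probability at least $q_uq_v$. Viewing $u$ as below $v$, reveal the lowest bridge from $u$ and the highest from $v$. If they meet, we are done. Otherwise, with probability at least $1/2$ no $-$ bridge separates them, and duality joins them by a $+$ path. ∎

Now take any $w$ consecutive columns of $\mathbb S$, numbered $1,\dots,w$. Let $\mu_w$ be the measure on these columns with column $0$ colored $+$ and column $w+1$ colored $-$. The next lemma is what lets us push a bridge to the right.

**LEMMA 2.3.** *Let $120000\le w\le n$, $d=\lfloor w/100\rfloor$ and $d\le a\le4d$. Under $\mu_w$, the columns $[a,a+d]$ contain a vertical $+$ bridge of $\mathbb S$ with probability at least*
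$$p(w):=\exp\left(-C\left(\frac nw+\log n\right)\log n\right).$$

*Proof.* We may assume $w$ is even, since moving the right boundary one step left only lowers the measure. Reflection about the middle of the strip then preserves $\mu_w$ and exchanges the colors.

Translating an increasing event to the left by an even distance $k$, while keeping it within the columns $[1,w]$, cannot decrease its probability. Indeed, on the columns $[k+1,w]$, the measure with boundaries $+$ and $-$ on columns $k$ and $w+1$ lies between $\mu_w$ and its translate by $k$.

*Step 1: horizontal bridges.* Let $100\le r\le d/10$ and $1\le y\le n-r$. We claim that $[a,a+4r]\times[y,y+r]$ has a horizontal $+$ bridge with probability at least $n^{-C}$.

Let $Q$ be the rectangle on the same rows, of horizontal length $4r+3$, centered on the middle of the strip. If $Q$ has a horizontal $+$ bridge with probability at least $1/4$, the claim follows by translation.

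Otherwise, by reflection, with probability at least $1/2$ the rectangle $Q$ has no horizontal bridge of either color. It then has vertical bridges of both colors. The bottom row has an odd number of mixed edges between these bridges, so a fault line joins the bottom of $Q$ to its top.

Let $Q'$ be $Q$ extended by $r$ columns on each side. Call a pair of vertices $(u,v)$ a *link* if $v$ is at least $r/4-2$ columns to the right of $u$, and a $+$ path in $Q'$ joins them with probability at least $n^{-C}$. We will find links $(u,v)$ and $(u',v')$ such that $u'$ is within one row of $v$, and $v'$ is within one row of $u$. There are two cases.

- Suppose that, with probability at least $1/4$, the $+$ side of such a fault line has horizontal extent at least $r/4$. Fix the most likely pair of mixed edges witnessing this. Their $+$ endpoints form a link $(u,v)$. Their $-$ endpoints are joined by the other side of the fault line, so the mirror images of these endpoints form the link $(u',v')$.
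- Otherwise, with probability at least $1/4$, there is a vertical $+$ bridge of $Q$ with horizontal extent less than $r/4$. Fix its most likely starting point $v$ on the bottom row. Let $u$ be $v$ translated left by the largest even integer not exceeding $r/4$. Each of $u,v$ starts a vertical $+$ bridge staying within $r/4$ columns of it with probability at least $n^{-C}$. Both bridges fit in a rectangle of height $r$ and width at most $3r/4$. By Lemma 2.2(2), $(u,v)$ is a link, and we take $(u',v')=(u,v)$.

Place even translates of the two links alternately. Start the first in column $a-1$ or $a$, and start each later one within one column of the end of its predecessor. Stop on reaching column $a+4r$. Each link advances at least $r/5$, so we use at most $21$.

The translated copies of $Q'$ all lie in the columns $[1,5d+4]$, so every translation is to the left. At each joint the two endpoints share a face in the rows $[y,y+r]$, and we require its four corners to be $+$. The claim now follows from FKG and (F3).

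*Step 2: a ladder.* Set $y_0=400$. As long as $n-y_j\ge400$, put
$$r_j=\left\lfloor\tfrac14\min(y_j,\,n-y_j,\,d/3)\right\rfloor,\qquad y_{j+1}=y_j+r_j.$$
There are $O(n/w+\log n)$ steps. Each $r_j$ lies in $[100,d/10]$, and consecutive values differ by a factor of at most $2$.

By Step 1, some vertex $u_j$ in column $a$ starts a $+$ bridge of $[a,a+4r_j]\times[y_j,y_{j+1}]$ with probability at least $n^{-C}$. The rectangle
$$[a,a+4\min(r_j,r_{j+1})]\times[y_j,y_{j+2}]$$
is long. By Lemma 2.2(2), it contains a $+$ path from $u_j$ to $u_{j+1}$ with probability at least $n^{-C}$.

The first and last $u_j$ are within a bounded distance of rows $1$ and $n$. By (F3), they are joined to these rows along column $a$ with probability at least $c$. Applying FKG to all these events proves the lemma. ∎

### 2.3 One-sided regions

We bound $\rho$ by resampling blocks that may depend on the configuration.

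**DEFINITION 2.2.** *A* move *is a partition of the configurations into cells, where each cell consists of all configurations with prescribed values outside some set of vertices and faces. Performing the move resamples the configuration within its cell. The* cost *of the move is the largest value of $\rho$ among the resulting conditional hard-core distributions.*

The next two lemmas are versions of the standard block dynamics and cut-width bounds (compare [5, 13]).

**LEMMA 2.4.** *Suppose a sequence of $T$ moves for $\mu$, each of cost at most $\rho_0$, can be coupled from any two starts so that the results agree with probability at least $\varepsilon$. Then $\rho(\mu)\le4T^2\varepsilon^{-2}\rho_0$.*

*Proof.* The moves act as orthogonal projections $E_1,\dots,E_T$. Put $\Pi=E_1\cdots E_T$. Any two rows of the reversible kernel $\Pi\Pi^*$ are within total variation distance $1-\varepsilon$. Hence $\|\Pi f\|^2\le(1-\varepsilon)\|f\|^2$ for $f$ of mean zero.

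If $f$ depends only on the independent set, then $\|f-E_if\|^2\le\rho_0\mathcal E(f)$. Since $f-\Pi f=\sum_iE_1\cdots E_{i-1}(f-E_if)$, we obtain
$$\frac\varepsilon2\|f\|\le\|f-\Pi f\|\le T\sqrt{\rho_0\mathcal E(f)}.\qquad∎$$

**LEMMA 2.5.** *If $B$ lies in $K$ consecutive columns of $\mathbb S$, then $\rho(\mu_B^\xi)\le ne^{CK}$ for every $\xi$.*

*Proof.* Number the $Kn$ sites row by row, so that neighbors have numbers differing by at most $K$. Let $I,J$ be independent samples. Let $H_i$ agree with $J$ on sites up to $i$, be empty on the next $K$ sites, and agree with $I$ afterward. These sets lead from $H_{-K}=I$ to $H_{Kn}=J$.

The set $G_i=H_i\cap H_{i+1}$ differs from $H_i$ at most at site $i+K+1$, and from $H_{i+1}$ at most at site $i+1$. Let $G_i'$ be the corresponding independent set with $I$ and $J$ exchanged. The pair $(I,J)$ is determined by $G_i$, $G_i'$ and its values on $K+1$ sites. Thus
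$$\Pr(G_i=G)\le(1+\lambda)^{2K+2}\mu_B^\xi(G).$$
Applying Cauchy–Schwarz to $f(I)-f(J)$ along the path proves the bound. ∎

**DEFINITION 2.3.** *A* one-sided region of width $w$ *is a subset $B$ of $w$ consecutive columns of $\mathbb S$, numbered $1,\dots,w$, with a boundary condition that is $+$ at every outside neighbor in $\mathbb S$, except possibly those in column $w+1$.*

The set $B$ may have any shape. By (F1), a sample on $B$, extended by $+$ to the rest of the $w$ columns, dominates $\mu_w$. Let $\rho_w$ be the largest value of $\rho$ over one-sided regions of width $w$. It is nondecreasing in $w$.

**LEMMA 2.6.** $\rho_n\le\exp(C\sqrt n\log n)$.

*Proof.* Let $B$ be one-sided of width $w$, where $\sqrt n\le w\le n$. Put $w'=\lfloor w/2\rfloor$ and $d=\lfloor w'/100\rfloor$. When looking for bridges in this proof, treat all vertices outside $B$ as $+$. We use two moves.

1. Resample the part of $B$ in the columns $[1,w']$, together with all diagonals in the columns $[1,w+1]$.
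2. Find the leftmost vertical $+$ bridge in the columns $[d,w+1]$, and resample the vertices of $B$ and the diagonals to its right.

Both moves resample one-sided regions of width at most $w-d$.

Perform the first move in two copies with common diagonals. Use (F4) to couple them with a third copy $\omega^-$ whose column $w'+1$ is colored $-$. By Lemma 2.3, with probability at least $p(w')$, the copy $\omega^-$ has a vertical $+$ bridge in the columns $[d,2d]$.

This bridge is $+$ in both copies, and it shields everything to its left from disagreements. The two copies therefore lie in the same cell of the second move, which can make them equal. Lemma 2.4 gives
$$\rho_w\le16\,p(w')^{-2}\rho_{w-d}.$$

Iterate until the width falls below $\sqrt n$, and then apply Lemma 2.5. The widths decrease geometrically. There are thus $O(\log n)$ steps, and the sum of $n/w$ over them is $O(\sqrt n)$. It follows that $\log\rho_n\le C(\sqrt n\log n+\log^3n)$. ∎

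### 2.4 Winding

For the rest of Section 2, $n$ is odd. Lift a configuration on $\Lambda$ to an $n$-periodic configuration on $\mathbb S$. Translation by $n$ columns preserves the independent set and exchanges the colors. For a vertical bridge $\gamma$, write $\gamma+n$ for its translate, and $\mathrm{Right}(\gamma)$ for the part of $\mathbb R\times[1,n]$ strictly to its right.

**LEMMA 2.7.** *Every lifted configuration has a vertical $+$ bridge. For any vertical bridge $\gamma$, both $\gamma+n$ and $\mathrm{Right}(\gamma+n)$ lie in $\mathrm{Right}(\gamma)$.*

*Proof.* Mixed edges, and hence fault lines, are well defined on the cylinder. The bottom row has an odd number of mixed edges, so some fault line joins it to the top row. The $+$ side of a lift of this line contains a vertical bridge.

The bridges $\gamma$ and $\gamma+n$ have opposite colors, so they are disjoint and one lies to the right of the other. The one on the right is $\gamma+n$, because it reaches further right. ∎

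A bridge may wind around the cylinder a number of times proportional to $n$. We will reduce the winding using Lemma 2.2(1), which needs many translates of the bridge to cross the same long rectangle. The next lemma supplies the rectangles. Its principle, that a curve with no straight parts must be very long, also appears in [1].

The *widths* of an arc are the lengths of its projections on the two axes and the two diagonals. Its *size* is the largest of these widths. It is *$\eta$-elongated* if its widths in two perpendicular directions differ by more than $\eta$.

**LEMMA 2.8.** *Let $k\ge0$ be an integer. If a polygonal arc has size at least $20\eta\cdot10^k$ and no $\eta$-elongated subarc, then its length is at least $20\eta\cdot10^{k(k+1)/2}$.*

*Proof.* The case $k=0$ is clear. Let $k\ge1$, and let $D$ be the size. By induction, it suffices to find $10^k$ non-overlapping subarcs of size at least $D/10$.

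Let $e_0$ be a direction in which the width is $D$, and let $e_{i+1}$ be perpendicular to $e_i$. Let $\gamma_0$ be a subarc joining two extreme points in direction $e_0$. Let $\gamma_{i+1}$ be a subarc of $\gamma_i$ joining two extreme points of $\gamma_i$ in direction $e_{i+1}$. Since no subarc is elongated, the chord of $\gamma_i$ has projection at least $D-i\eta$ on $e_i$.

Fix $i<10^k$, so that $(i+1)\eta\le D/20$. Suppose both end pieces of $\gamma_i\setminus\gamma_{i+1}$ have size less than $D/10$. Then the chord of $\gamma_{i+1}$ has projection at least $3D/4$ on both $e_i$ and $e_{i+1}$. Its projection on one of the other two directions is at least $3\sqrt2D/4>D$, which is impossible. So each of these $10^k$ steps discards a piece of size at least $D/10$. ∎

Let $K=\lfloor\sqrt n\rfloor$. Let $M_*$ be the move that resamples the columns $1,\dots,K$ of $\Lambda$ and all diagonals.

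**LEMMA 2.9.** *From any start, with probability at least $1/2$, every vertical $+$ bridge after $M_*$ has horizontal extent at most $n^{3/2}e^{C\sqrt{\log n}}$.*

*Proof.* Put $k=\lceil2\sqrt{\log n}\rceil$ and $\eta=K/(600\cdot10^k)$. For large $n$ we have $\eta\ge20$. Fix two square grids of spacing $\eta/10$, one parallel to the axes and one to the diagonals. Let $\mathcal R$ be the family of long rectangles of these grids that lie in some disc of radius $K/4$ centered on column $\lfloor K/2\rfloor$ of $\mathbb S$. Then
$$|\mathcal R|\le CnK^3/\eta^4\le\sqrt n\,e^{C\sqrt{\log n}}\le n.$$

Let $j=\lceil\log_2 2n\rceil$. By Lemma 2.2(1), with probability at least $1/2$, no member of $\mathcal R$ has $2j+1$ disjoint bridges colored $+,-,\dots,+$. Assume this holds.

Let $\gamma$ be a vertical $+$ bridge of horizontal extent $X$. At least $X/(2n)-1$ of the $+$ bridges $\gamma+2in$, $i\in\mathbb Z$, meet column $\lfloor K/2\rfloor$. Follow each of them from a vertex of that column until it first reaches distance $K/20$ from that vertex. The resulting arc has size at least $K/30=20\eta\cdot10^k$. Being self-avoiding, it has length at most $K^2<10^{k^2/2}$.

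By Lemma 2.8, this arc has an $\eta$-elongated subarc. Take the corresponding bounding rectangle, and round its short sides inward and its long sides outward to the grid. The length still exceeds the width by at least $6\eta/10\ge10$. So each of these translates contains a bridge of some member of $\mathcal R$.

By Lemma 2.7, any two of the translates are separated by a $-$ translate of $\gamma$. If both contain bridges of $R\in\mathcal R$, the separating translate contains a $-$ bridge of $R$ between them. Each $R$ is therefore used by at most $j$ translates, and $X/(2n)-1\le j|\mathcal R|$. ∎

### 2.5 Mixing time

For $x\in\mathbb Z$, define $M_x$ as follows. In the lift, find the leftmost vertical $+$ bridge $\gamma$ in the columns $[x,\infty)$. One exists by Lemma 2.7 and periodicity. Let $U$ be the part of $\mathrm{Right}(\gamma)$ strictly between columns $x$ and $x+n$. On the cylinder, resample the vertices of $U$ and the faces whose interiors lie in $U$.

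This resampling does not change $\gamma$. By Lemma 2.7, the sets $U+in$ with $i\ge0$ lie in $\mathrm{Right}(\gamma)$, and those with $i<0$ lie to the left of column $x$. Hence $M_x$ is a move. It resamples a one-sided region of width $n-1$, so its cost is at most $\rho_n$.

Put $d=\lfloor(n-1)/100\rfloor$ and $p=p(n-1)\ge e^{-C\log^2n}$. Let $H(x,z)$ be the event that the lift has a vertical $+$ bridge in the columns $[x,z]$.

**LEMMA 2.10.**

1. *Suppose $H(x,z)$ holds and $z\ge x+2d$. After $M_x$, the event $H(x+d,z)$ holds with probability at least $p$.*
2. *Suppose two configurations satisfy $H(x,x+d)$. The sequence $M_x,M_{x+3d}$ can be coupled so that they become equal with probability at least $p^3$.*

*Proof.* Let $\omega^-$ be a sample of $\mu_{n-1}$ on the columns $[x+1,x+n-1]$.

1. Couple the new configuration so that, on $U$, it dominates $\omega^-$ and has the same diagonals. With probability at least $p$, the copy $\omega^-$ has a vertical $+$ bridge in $[x+d,x+2d]$. Suppose that it does, but $H(x+d,z)$ fails.

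By duality, a $-$ path crosses the columns $[x+d,z]$ horizontally. The leftmost bridge $\gamma$ lies in $[x,z]$, and the path avoids $\gamma$ and reaches column $z$. So the path lies in $\mathrm{Right}(\gamma)$. Its initial crossing of $[x+d,x+2d]$ lies in $U$, and is therefore a $-$ path of $\omega^-$. This contradicts the existence of the bridge in $\omega^-$.

2. In both copies, $U$ contains everything strictly between columns $x+d$ and $x+n$. First sample up to column $x+d+1$, so that both copies dominate $\omega^-$ on that column. Then couple the remaining columns by (F4), using common diagonals.

By Lemma 2.3 and FKG, with probability at least $p^3$, the copy $\omega^-$ has vertical $+$ bridges in each of the bands
$$[x+2d,x+3d],\qquad[x+3d,x+4d],\qquad[x+4d,x+5d].$$
The outer two bridges keep disagreements out of the middle band. The two copies thus agree on that band and have a vertical $+$ bridge in it.

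The move $M_{x+3d}$ then finds the same bridge in both copies, and everything it leaves fixed on the cylinder lies in the middle band. The copies are in the same cell of this move and can be made equal. ∎

**THEOREM 2.2.** *For every $\lambda>0$ there is a constant $C$ such that, for all odd $n\ge3$, Glauber dynamics for independent sets on the $n\times n$ cylinder has mixing time*
$$\tau\le\exp\left(\sqrt n\,e^{C\sqrt{\log n}}\right).$$

*Proof.* Small values of $n$ are absorbed into $C$. Translating a bridge by a multiple of $2n$ preserves its color. By Lemmas 2.7 and 2.9, there is therefore a deterministic $T\le\sqrt n\,e^{C\sqrt{\log n}}$ such that $H(0,(T+1)d)$ holds after $M_*$ with probability at least $1/2$, from any start. Consider the sequence
$$M_*,\quad M_0,\ M_d,\ \dots,\ M_{(T-1)d},\quad M_{Td},\ M_{(T+3)d}.$$

Run two copies independently through the first $T+1$ moves. By Lemma 2.10(1), each then satisfies $H(Td,(T+1)d)$ with probability at least $p^T/2$. By Lemma 2.10(2), the full sequence makes them equal with probability at least $\varepsilon=p^{2T+3}/4$.

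By Lemmas 2.5 and 2.6, every move has cost at most $\exp(C\sqrt n\log n)$. Lemma 2.4 gives
$$\log\rho(\pi)\le CT\log^2n+C\sqrt n\log n,$$
and the theorem follows from (1). ∎

**Remark:** The exponent $1/2$ enters twice: through the narrowest strips in Lemma 2.6, and through the number of turns left by Lemma 2.9. We expect the true mixing time to be polynomial for each fixed $\lambda$, but both steps would have to be improved to prove it.

## 3 Glauber dynamics on the even cylinder

Now let $n$ be even, so that the colors are defined on $\Lambda$ itself. In this section, give every face its northeast diagonal. Rotation by $e=(1,0)$ preserves $\pi$ and this triangulation, and exchanges the colors.

A *cluster* is a maximal connected set of one color. The *span* of a set is the larger of the number of rows and the number of columns that it meets. By duality, either a $+$ path joins the ends of the cylinder or a $-$ cycle surrounds it. So some cluster always has span $n$.

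**DEFINITION 3.1.** *Let $\Omega_+$ be the set of independent sets with no $-$ cluster of span at least $n/2$, and define $\Omega_-$ symmetrically. Let $\Omega_{\mathcal F}$ be the set of those with clusters of both colors having span at least $n/20$.*

**LEMMA 3.1.** *If $\lambda>15$, then $\pi(\Omega_{\mathcal F})\le e^{-cn}$ for all large even $n$.*

*Proof.* Given $I\in\Omega_{\mathcal F}$, delete a large $-$ cluster, and let $V$ be the remaining component that contains a large $+$ cluster. Put $U=\Lambda\setminus V$. Both sets are connected and all edges between them are mixed, so their common boundary consists of at most two fault lines. Let $\ell$ be the number of lattice edges in this cut. Each has a vacant even endpoint in $U$ and a vacant odd endpoint in $V$.

We first show that $\ell\ge n/20$. Otherwise, each of $U$ and $V$ contains a whole row or column. These two lines must be parallel. Each of the $n$ perpendicular lines then contains a cut edge, a contradiction.

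Consecutive lattice edges along a fault line are perpendicular, because their endpoints in $U$ are all even. Hence there are at most $Cn^62^\ell$ possible sets $U$ with a given $\ell$, and at least $(\ell-2)/2$ cut edges are horizontal. Each row is a cycle, so the set
$$N=\{u\in U:u-e\notin U\}$$
has at least $(\ell-2)/4$ elements.

Fix $U$ and apply Randall's shift. For $J\subseteq N$, map
$$(I,J)\longmapsto(I\cap V)\cup\big((I\cap U)+e\big)\cup J.$$
No vertex of $I$ has a neighbor across the cut. So the shifted vertices remain in $U$, and $I\cap V$ has no neighbor in $U$. The vertices of $N$ are all even. If $u\in N$ were equal or adjacent to $v+e$ with $v\in I\cap U$, then $u-e\in V$ would be equal or adjacent to $v$, which is impossible.

The image is therefore an independent set, the map is injective, and it multiplies the weight by $\lambda^{|J|}$. The sets $I$ giving rise to $U$ thus have total probability at most $(1+\lambda)^{-|N|}$. Summing,
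$$\pi(\Omega_{\mathcal F})\le Cn^6\sum_{\ell\ge n/20}2^\ell(1+\lambda)^{-(\ell-2)/4},$$
which is exponentially small when $1+\lambda>16$. ∎

**THEOREM 3.1.** *For every $\lambda>15$ there is a constant $c>0$ such that, for all large even $n$, Glauber dynamics for independent sets on the $n\times n$ cylinder has mixing time at least $e^{cn}$.*

*Proof.* The sets $\Omega_+$ and $\Omega_-$ are disjoint and have equal probability. Together with $\Omega_{\mathcal F}$ they cover the state space. Hence $1/3\le\pi(\Omega_+)\le1/2$.

Suppose one step takes $I\in\Omega_+$ out of $\Omega_+$. This step merges one vertex and at most six $-$ clusters into a cluster of span at least $n/2$. So $I$ has a $-$ cluster of span at least $n/20$. It also has a $+$ cluster of span $n$, so $I\in\Omega_{\mathcal F}$.

It follows that $\Phi\le3\pi(\Omega_{\mathcal F})$. Theorem 2.1 and Lemma 3.1 complete the proof. ∎
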